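\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}

\title{A Characterization of the Uncertainty Sets That Are Equivalent\\ to Density Bands in Robust Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fau\ss{}, Zoubir, and Poor showed that single sample least favorable distributions of two $f$-divergence balls are least favorable, at all sample sizes, for two bands bounded by multiples of the nominal densities. This paper determines the exact scope of this equivalence. A closed uncertainty set admits it against every simple alternative if and only if the set is stable under an elementary trimming operation, and any two such sets admit it against each other whenever a least favorable pair exists. No convexity, smoothness, or divergence structure is needed. Conversely, proper scaled bands are equivalent to $\alpha$-divergence balls of one common order $\alpha\in[-\infty,\infty]$, so that this single family reproduces the robust likelihood ratios of all stable models. For problems with $k$ thresholds, the equivalence holds with mixtures of $k$ bands, and this number is optimal. For three hypotheses it fails.
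\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A robust test is usually designed by finding the two distributions, one from each uncertainty set, that are hardest to tell apart. For contamination neighborhoods \cite{Huber1965}, density bands \cite{Kassam1981,Fauss2016}, and other sets generated by 2-alternating capacities \cite{Huber1973,Bednarski1981}, one such \emph{least favorable pair} serves all thresholds and sample sizes. For divergence balls, the pair that solves the single sample problem depends on the threshold and in general loses its optimality when observations are repeated \cite{Levy2009,Gul2016,Gul2017}.

Fau\ss{}, Zoubir, and Poor \cite{Fauss2018} connected the two situations. According to their theorem, a single sample least favorable pair for two $f$-divergence balls around $P_0$ and $P_1$ is least favorable, at every sample size, for two bands of the form $a_ip_i\le h\le b_ip_i$. Their proof inverts $f'$ in the Karush--Kuhn--Tucker conditions and is therefore tied to one strictly convex integral constraint per hypothesis. They asked whether other models admit such an equivalence and form a hierarchy, whether every scaled band model arises from divergence balls and how $f$ can be found, and whether one of two equivalent sets contains the other. Bands and balls have since been treated in \cite{Fauss2021,Gul2026}, but to our knowledge these questions have remained open.

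All three questions are answered here. First, the equivalence is proved for all closed sets that are stable under \emph{trimming}, that is, under capping the ratio of a density to the nominal and redistributing the excess. This condition is also shown to be necessary. Second, a converse is proved in which $f$ is always an $\alpha$-divergence, possibly of infinite order, and is the same under both hypotheses. The order is found from a monotone scalar equation. Third, the equivalence is extended to problems with several thresholds, with the optimal number of bands. The containment question is settled along the way.

Two ingredients have precursors. On finite alphabets, clipping a \emph{fixed} distribution yields the flattest element of a total variation ball around it \cite{Horodecki2017,Meer2017,Hanson2017}. Gour \cite[Theorem~6]{Gour2026} showed that this element minimizes every divergence that obeys the data processing inequality. For balls of such divergences, this amounts to Theorem~\ref{thm:stable}(a) below with a simple alternative and threshold one. Alternating clipping was used in \cite{Fauss2016} to compute least favorable densities for \emph{given} bands. In the construction below, the bands are unknown and shrink during the iteration.

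Section~\ref{sec:detection} fixes the notions of optimality, and Section~\ref{sec:sets} defines the uncertainty sets. The theorems are stated and proved in Section~\ref{sec:main}, and their consequences are drawn in Section~\ref{sec:discussion}. Section~\ref{sec:example} closes with two examples.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minimax Optimal Detection}
\label{sec:detection}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\mathcal M_\mu$ be the set of distributions on a measurable space $\cX$ that have a density with respect to a $\sigma$-finite measure $\mu$. Densities are denoted by lower case letters, integrals are taken with respect to $\mu$, and relations between functions hold almost everywhere. Topological terms refer to $L^1(\mu)$.

The hypotheses are given by sets $\cP_0,\cP_1\subset\mathcal M_\mu$. A decision rule $\delta\colon\cX\to[0,1]$ specifies the probability of deciding for $\cP_1$. At threshold $\lambda>0$, its risk under $(H_0,H_1)\in\cP_0\times\cP_1$ is
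\begin{equation}\label{eq:risk}
  \lambda E_{H_0}[\delta]+E_{H_1}[1-\delta].
\end{equation}
The minimizing rules are those that equal one on $\{h_1>\lambda h_0\}$ and zero on $\{h_1<\lambda h_0\}$. The minimum is
\begin{equation}\label{eq:R}
  R_\lambda(H_0,H_1)=\int\min\{\lambda h_0,h_1\}
  =\lambda-\int(\lambda h_0-h_1)_+=1-\int(h_1-\lambda h_0)_+ .
\end{equation}

\begin{definition}
A pair is \emph{$\lambda$-least favorable} if it maximizes $R_\lambda$ over $\cP_0\times\cP_1$. The problem is \emph{nontrivial at $\lambda$} if the supremum of $R_\lambda$ is less than $\min\{1,\lambda\}$.
\end{definition}

In a nontrivial problem, \eqref{eq:R} shows that $\{h_1>\lambda h_0\}$ and $\{h_1<\lambda h_0\}$ are non-null for every feasible pair. If $(\delta^*,H_0,H_1)$ is a saddle point of \eqref{eq:risk}, then $(H_0,H_1)$ is $\lambda$-least favorable, and $\delta^*$ forms a saddle point with every other $\lambda$-least favorable pair. For convex sets, every such pair belongs to a saddle point. This follows from the minimax theorem \cite{Sion1958}, since the decision rules form a weak$^*$ compact convex subset of $L^\infty(\mu)$.

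\begin{definition}
A feasible pair $(Q_0,Q_1)$ is \emph{fixed sample size least favorable} if a version $L\colon\cX\to[0,\infty]$ of $q_1/q_0$, arbitrary where both densities vanish, satisfies
\[
  H_0[L>t]\le Q_0[L>t],\qquad H_1[L>t]\ge Q_1[L>t]
\]
for all $t\ge0$ and all $(H_0,H_1)\in\cP_0\times\cP_1$.
\end{definition}

Such a pair is $\lambda$-least favorable for all $\lambda$. Its likelihood ratio tests, with constant randomization at the threshold, are minimax for any number of independent observations \cite{Huber1965,Fauss2016}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Uncertainty Sets}
\label{sec:sets}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Every set below is built around a nominal $P$ and consists of distributions $H\ll P$. For a convex function $f$ on $(0,\infty)$ with $f(1)=0$ and $f(0):=f(0+)$, the \emph{$f$-divergence ball} is
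\[
  \cP_f(P,\varepsilon)=\{H: D_f(H\Vert P)\le\varepsilon\},\qquad D_f(H\Vert P)=\int_{\{p>0\}} f(h/p)\,p .
\]
By Fatou's lemma, $D_f(\cdot\Vert P)$ is lower semicontinuous, so the ball is closed. For real $\alpha$, the \emph{$\alpha$-ball} is generated by a function $f_\alpha$ with $f_\alpha''(t)=t^{\alpha-2}$. The orders $\frac12$, $1$, and $2$ give Hellinger, Kullback--Leibler, and $\chi^2$ balls. The balls of order $+\infty$ and $-\infty$ are defined by $h\le(1+\varepsilon)p$ and $h\ge(1-\varepsilon)p$, respectively.

A \emph{scaled band} is a set
\[
  \cP_{\rm b}(aP,bP)=\{H: ap\le h\le bp\},\qquad 0\le a\le1\le b\le\infty,
\]
with $\infty\cdot0=0$. Two uncertainty sets are called \emph{equivalent at $\lambda$} to two scaled bands around their nominals if some pair is both $\lambda$-least favorable for the sets and fixed sample size least favorable for the bands. The following Neyman--Pearson type lemma identifies the latter pairs.

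\begin{lemma}\label{lem:band}
Let $L\colon\cX\to[0,\infty]$ be measurable. A member $Q$ of $\cP_{\rm b}(aP,bP)$ maximizes $H[L>t]$ over the band for all $t\geq0$ if and only if, for some $\tau\in[0,\infty]$,
\[
  q=bp\ \text{ on }\{L>\tau\},\qquad q=ap\ \text{ on }\{L<\tau\}.
\]
The same holds for minimization, with $a$ and $b$ interchanged in the display.
\end{lemma}

\begin{proof}
Under the condition, $q=bp$ on $\{L>t\}$ if $t\ge\tau$, and $q=ap$ on $\{L\le t\}$ if $t<\tau$. This gives maximality. Conversely, let $\tau$ be the essential supremum of $L$ on $\{q<bp\}$, or zero if this set is null. Suppose that $\{L<\tau,\,q>ap\}$ is non-null. Then, for some $t<\tau$, both $\{L\le t,\,q>ap\}$ and $\{L>t,\,q<bp\}$ are non-null. Moving a little mass from the first set to the second increases $H[L>t]$. Minimization is symmetric.
\end{proof}

Write $[y]_u^v=\min\{v,\max\{y,u\}\}$. A pair of distributions is of \emph{band form} at $\lambda$ if, for some $0\le a_i\le1\le b_i\le\infty$,
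\begin{equation}\label{eq:form}
  q_0=[\,q_1/\lambda\,]_{a_0p_0}^{b_0p_0},\qquad q_1=[\,\lambda q_0\,]_{a_1p_1}^{b_1p_1}.
\end{equation}
These are the equations derived for balls in \cite{Fauss2018}. A pair of band form is fixed sample size least favorable for the bands $\cP_{\rm b}(a_iP_i,b_iP_i)$; compare \cite[Theorem~4]{Fauss2016}. To see this, set $L=\lambda$ where both densities vanish and apply Lemma~\ref{lem:band} with $\tau=\lambda$.

\begin{definition}
A distribution $G$ is a \emph{trimming} of $H\ll P$ if, for some $c\in(0,\infty)$,
\[
  \min\{h,cp\}\le g\le cp\quad\text{(upper trimming)}\qquad\text{or}\qquad cp\le g\le\max\{h,cp\}\quad\text{(lower trimming)}.
\]
A set is \emph{stable} if it contains all trimmings of its members.
\end{definition}

A trimming lies pointwise between $h$ and $cp$. For any density $g$ with this property,
\begin{equation}\label{eq:between}
  D_f(G\Vert P)\le D_f(H\Vert P)\quad\text{for all convex } f .
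\end{equation}
Indeed, if $\gamma$ is a subgradient of $f$ at $c$, then $f(t)-\gamma t$ does not increase as $t$ moves toward $c$. The inequality is strict if $f$ is strictly convex, $G\ne H$, and the right-hand side is finite.

Hence, all $f$-divergence balls are stable, as are the balls of any functional that is monotone in the order defined by \eqref{eq:between}. So are scaled bands, the singleton $\{P\}$, and arbitrary unions and intersections of stable sets. Stability does not require symmetry about $P$. For any $H$, the set of all $G$ with
\[
  \tfrac12\Vert g-h\Vert_1+\esssup(g/p)-\essinf(g/p)\le\varepsilon
\]
is stable, because a trimming reduces the range of $g/p$ by at least the mass that it moves.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Main Results}
\label{sec:main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

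The first theorem identifies the sets for which the equivalence holds.

\begin{theorem}\label{thm:stable}
Let $\cP_0$ and $\cP_1$ be nonempty closed sets around arbitrary nominals $P_0,P_1\in\mathcal M_\mu$.
\begin{enumerate}
\item[(a)] Let both sets be stable and let $\lambda>0$. For every feasible pair $(H_0,H_1)$ there is a feasible pair $(Q_0,Q_1)$ of band form with $R_\lambda(Q_0,Q_1)\ge R_\lambda(H_0,H_1)$. In particular, if a $\lambda$-least favorable pair exists, then the sets are equivalent at $\lambda$ to scaled bands.
\item[(b)] For stable sets, a $\lambda$-least favorable pair exists if $\cP_1=\{P_1\}$. It also exists if both sets are convex, $p_0,p_1>0$, and the problem is nontrivial at $\lambda$.
\item[(c)] Conversely, suppose that $\cP_0$ and $\{P_1\}$ are equivalent at $\lambda$ to scaled bands for every $P_1\in\mathcal M_\mu$ and every $\lambda$ at which this problem is nontrivial. Then $\cP_0$ is stable.
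\end{enumerate}
\end{theorem}

Thus, the balls of \cite{Fauss2018} can be replaced by closed stable sets, and no other closed set admits the equivalence against all simple alternatives.

\begin{proof}
(a) \emph{One clipping step.} Let $H\ll P$ and let $y\ge0$ be integrable. Define
\[
  \tilde g=\min\{\max\{h,y\},bp\},\qquad g=\max\{\min\{\tilde g,y\},ap\},
\]
where $b\in[1,\infty]$ is the smallest value with $\int\tilde g=1$, and $a\in[0,1]$ is then the largest value with $\int g=1$. Both values exist, since each integral is continuous and nondecreasing in its parameter, at most one at the left endpoint, and at least one at the right endpoint. The step has four properties.
\begin{enumerate}
\item[(i)] $\tilde g$ is an upper trimming of $h$, or equals $h$ if $b=\infty$. Likewise, $g$ is a lower trimming of $\tilde g$, or equals $\tilde g$ if $a=0$.
\item[(ii)] $g=[y]_{ap}^{bp}$, because $\min\{\tilde g,y\}=\min\{y,bp\}$.
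\item[(iii)] $\int\min\{g,y\}\ge\int\min\{h,y\}$, because $(\tilde g-y)_+\le(h-y)_+$ and $\min\{g,y\}\ge\min\{\tilde g,y\}$.
\item[(iv)] If $H\in\cP_{\rm b}(a'P,b'P)$, then $a'\le a\le b\le b'$. Indeed, the first integral is at least one at $b'$. Moreover, $\tilde g\ge a'p$, so the second integral is at most one at $a'$.
\end{enumerate}

\emph{Iteration.} Start from $q_i^0=h_i$. Obtain $q_0^n$ from $q_0^{n-1}$ by a clipping step with $y=q_1^{n-1}/\lambda$, and then $q_1^n$ from $q_1^{n-1}$ by a step with $y=\lambda q_0^n$. The iterates are feasible by (i), and $R_\lambda$ does not decrease by (iii). By (iv), the coefficients satisfy $a_i^n\uparrow a_i$ and $b_i^n\downarrow b_i$.

Fix $x$ and put $u_n=\lambda q_0^n(x)$ and $v_n=q_1^n(x)$. By (ii), $u_n$ is the projection of $v_{n-1}$ onto $I_n$, and $v_n$ is the projection of $u_n$ onto $J_n$, where
\[
  I_n=[\lambda a_0^np_0(x),\lambda b_0^np_0(x)],\qquad J_n=[a_1^np_1(x),b_1^np_1(x)].
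\]
These intervals decrease to intervals $I\ni\lambda p_0(x)$ and $J\ni p_1(x)$. If $I$ and $J$ share a real point $z$, each projection lands between its argument and $z$. The sequence $v_0,u_1,v_1,u_2,\dots$ is then monotone and bounded. Otherwise, $I_n$ and $J_n$ are eventually disjoint, after which $u_n$ and $v_n$ are their facing endpoints. In both cases $u_n$ and $v_n$ converge, and the limits satisfy \eqref{eq:form} by continuity.

By induction, $u_n,v_n\le\max\{h_1,\lambda p_0,p_1\}(x)$. The convergence therefore holds in $L^1(\mu)$. Since the sets are closed and $R_\lambda$ is continuous, the limit is the required pair.

(b) If $\cP_1=\{P_1\}$, part (a) restricts the maximization to members of $\cP_0$ with density $[p_1/\lambda]_{ap_0}^{bp_0}$. This function depends continuously on $(a,b)\in[0,1]\times[1,\infty]$, so these members form a compact set.

In the second case, take a maximizing sequence of band form. On $\{q_1>\lambda q_0\}$ we have $q_0=b_0p_0$ and $q_1=a_1p_1\le p_1$. Hence
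\[
  1-R_\lambda(Q_0,Q_1)\le\int(p_1-\lambda b_0p_0)_+ .
\]
The left-hand side is bounded away from zero, and the right-hand side vanishes as $b_0\to\infty$. So $b_0$ is bounded along the sequence, and by symmetry so is $b_1$. The densities are thus dominated by an integrable function, and the Dunford--Pettis theorem gives a weakly convergent subsequence. Closed convex sets are weakly closed, and the concave continuous functional $R_\lambda$ is weakly upper semicontinuous. The limit is therefore a maximizer.

(c) Write $p=p_0$. Suppose that $G\notin\cP_0$ is an upper trimming of $H\in\cP_0$ at level $c$, so that $c\ge1$. Put $W=\{h>cp\}$ and, for $s\in[0,1]$,
\[
  y_s=g+s(h-g)1_W,\qquad e(s)=\inf_{K\in\cP_0}\int(k-y_s)_+ .
\]
Note that $g=cp$ on $W$ and that $g=\min\{y_s,cp\}$. The function $e$ is continuous. It satisfies $e(0)>0$ because $\cP_0$ is closed, and $e(1)=0$ because $y_1\ge h$. Let $s\in(0,1)$ be the first point at which $e$ takes the value $\eta=e(0)/2$, and set
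\[
  y=y_s,\qquad \lambda=\Bigl(\int y\Bigr)^{-1}\le1,\qquad p_1=\lambda y .
\]
Since $R_\lambda(K,P_1)=\lambda-\lambda\int(k-y)_+$, the problem is nontrivial at $\lambda$. By assumption, there is a $Q\in\cP_0$ with $\int(q-y)_+=\eta$ that satisfies the condition of Lemma~\ref{lem:band} for some $a$, $b$, $\tau$ and $L=\lambda y/q$.

Suppose that $\tau\le\lambda$. Then $q=bp$ wherever $q<y$, so $q\ge\min\{y,bp\}$. If $b\ge c$, this gives $q\ge g$ and hence $G=Q\in\cP_0$. If $b<c$, then $q\le cp$, so $(q-g)_+=(q-y)_+$ and $e(0)\le\eta$. Both conclusions are false.

Suppose that $\tau>\lambda$, and choose $\theta\in(0,1)$ with $\lambda/\theta<\tau$. Then $q=ap\le cp$ on $\{L<\tau\}$ and $q\le\theta y$ elsewhere. On $W$, it follows that $q\le\max\{cp,\theta y\}\le y_{\theta s}$. Outside $W$ we have $y_{\theta s}=y$. Hence $e(\theta s)\le\eta$, which contradicts the choice of $s$.

For a lower trimming we have $c\le1$. Take $W=\{h<cp\}$, the same formula for $y_s$, and $e(s)=\inf_K\int(y_s-k)_+$. Now $g=\max\{y_s,cp\}$ and $y_1\le h$. Choose $s$, $y$, $\lambda\ge1$, and $P_1$ as before. Since $R_\lambda(K,P_1)=1-\lambda\int(y-k)_+$, the problem is again nontrivial, and we obtain $Q$, $a$, $b$, $\tau$ with $\int(y-q)_+=\eta$.

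If $\tau\ge\lambda$, then $q\le\max\{y,ap\}$. Either $a\le c$ and $Q=G$, or $q\ge cp$ and $e(0)\le\eta$. If $\tau<\lambda$, then $q\ge\min\{cp,\theta y\}$ for some $\theta>1$. Since $y\ge(1-s)cp$ on $W$, we get $q\ge y_{s'}$ on $W$ whenever $0<s-s'\le\min\{s,(\theta-1)(1-s)\}$. Hence $e(s')\le\eta$. Each case is again a contradiction.
\end{proof}

From here on, let $p_0,p_1>0$, and write $l=p_1/p_0$ and $r_i=q_i/p_i$. For $0<a_i<1<b_i<\infty$, define
\[
  T=\Bigl\{\frac{\lambda a_0}{b_1}<l<\frac{\lambda b_0}{a_1}\Bigr\},\quad
  m_{-\infty}=\max\Bigl\{a_0p_0,\frac{a_1p_1}{\lambda}\Bigr\},\quad
  m_{\infty}=\min\Bigl\{b_0p_0,\frac{b_1p_1}{\lambda}\Bigr\}.
\]
Then $m_{-\infty}<m_\infty$ on $T$, and \eqref{eq:form} is equivalent to
\begin{equation}\label{eq:regions}
\begin{cases}
  (r_0,r_1)=(a_0,b_1) & \text{on } \{l\le\lambda a_0/b_1\},\\
  m_{-\infty}\le q_0=q_1/\lambda\le m_\infty & \text{on } T,\\
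  (r_0,r_1)=(b_0,a_1) & \text{on } \{l\ge\lambda b_0/a_1\}.
\end{cases}
\end{equation}
All solutions with the same threshold and coefficients therefore share the likelihood ratio $L$ and its distributions under both hypotheses.

Theorem~\ref{thm:stable} selects one least favorable pair. For strictly convex $f_i$, no selection is needed, which recovers the least favorable densities of \cite{Fauss2018}. The next proposition records this in the form required for the converse.

\begin{proposition}\label{prop:strict}
Consider balls $\cP_{f_i}(P_i,\varepsilon_i)$ with strictly convex $f_i$ and $\varepsilon_i>0$, and let the problem be nontrivial at $\lambda$. Then every $\lambda$-least favorable pair is of band form, with $0<a_i<1<b_i<\infty$ and $D_{f_i}(Q_i\Vert P_i)=\varepsilon_i$. If the $f_i$ are differentiable, the minimax rule is unique and satisfies
\begin{equation}\label{eq:rule}
  \delta^*=F_0(r_0)=1-F_1(r_1),\qquad F_i(r)=\frac{f_i'(r)-f_i'(a_i)}{f_i'(b_i)-f_i'(a_i)} .
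\end{equation}
\end{proposition}

\begin{proof}
Apply a clipping step to $q_0$ with $y=q_1/\lambda$. The resulting pair $(G,Q_1)$ is again $\lambda$-least favorable. The sets $\{g>y\}$ and $\{g<y\}$ are non-null, and $g/p_0$ equals $a_0$ and $b_0$ on them, so $0<a_0\le b_0<\infty$. If $D_{f_0}(G\Vert P_0)<\varepsilon_0$, a uniformly small change of $g/p_0$ that moves mass from the first set to the second stays in the ball and increases $R_\lambda$. Hence $D_{f_0}(G\Vert P_0)=\varepsilon_0$, and strictness in \eqref{eq:between} forces $G=Q_0$. Since $Q_0\ne P_0$, we have $a_0<1<b_0$. The same argument applies to $Q_1$.

A minimax rule $\delta^*$ forms a saddle point with $(Q_0,Q_1)$. Consider bounded functions $u$ with $\int up_0=0$. If $\int f_0'(r_0)up_0<0$, then $(r_0+su)p_0$ is feasible for small $s>0$, so $\int\delta^*up_0\le0$. The first of these linear functionals is nonzero, so the second is a multiple of it. Thus $\delta^*$ is an affine function of $f_0'(r_0)$. Its values $0$ on $\{q_1<\lambda q_0\}$ and $1$ on $\{q_1>\lambda q_0\}$ give $\delta^*=F_0(r_0)$. The other identity follows in the same way.
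\end{proof}

The second theorem leads from bands back to balls.

\begin{theorem}\label{thm:alpha}
Let two scaled bands with $0<a_i<1<b_i<\infty$ be given.
\begin{enumerate}
\item[(a)] For some $\lambda>0$ and some $\alpha\in[-\infty,\infty]$, two $\alpha$-balls around $P_0$ and $P_1$ are equivalent at $\lambda$ to the bands. If $l$ and $1/l$ are essentially unbounded, the problem for these balls is nontrivial at $\lambda$.
\item[(b)] If a pair of distributions solves \eqref{eq:form} at a given $\lambda$, then this $\lambda$ can be used in (a), and the common pair can be chosen to solve the same equations.
\item[(c)] If the bands are equivalent at $\lambda$ to balls as in Proposition~\ref{prop:strict}, with differentiable $f_0$ and $f_1$, then they are equivalent at $\lambda$ to two $\alpha$-balls of one finite order.
\end{enumerate}
\end{theorem}

In other words, the two functions $f_0$ and $f_1$ can always be replaced by a single number.

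\begin{proof}
We begin with three sufficient conditions for a pair $(Q_0,Q_1)$ in the bands to be $\lambda$-least favorable for $\alpha$-balls.

First, let $\alpha$ be finite, and suppose that the pair satisfies \eqref{eq:form} and $F_0(r_0)+F_1(r_1)=1$, with $f_0=f_1=f_\alpha$ in \eqref{eq:rule}. Then $\delta=F_0(r_0)$ minimizes \eqref{eq:risk} at this pair. Put $\varepsilon_i=D_{f_\alpha}(Q_i\Vert P_i)$. For $H_i$ in the $i$th ball, convexity gives
\[
  0\ge D_{f_\alpha}(H_i\Vert P_i)-D_{f_\alpha}(Q_i\Vert P_i)\ge\int f_\alpha'(r_i)(h_i-q_i).
\]
So $Q_0$ maximizes $E[\delta]$ and $Q_1$ maximizes $E[1-\delta]$, and $(\delta,Q_0,Q_1)$ is a saddle point.

The other two conditions are
\begin{align}
  \min\{\lambda q_0,q_1\}&\ge\min\{\lambda b_0p_0,b_1p_1\},\label{eq:plus}\\
  \max\{\lambda q_0,q_1\}&\le\max\{\lambda a_0p_0,a_1p_1\}.\label{eq:minus}
\end{align}
By \eqref{eq:R}, condition \eqref{eq:plus} suffices for $\alpha=\infty$ and $\varepsilon_i=b_i-1$. Since $R_\lambda=1+\lambda-\int\max\{\lambda h_0,h_1\}$, condition \eqref{eq:minus} suffices for $\alpha=-\infty$ and $\varepsilon_i=1-a_i$.

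(b) For finite $\alpha$ and $x\in T$, consider the equation
\begin{equation}\label{eq:m}
  F_0\Bigl(\frac{m}{p_0(x)}\Bigr)+F_1\Bigl(\frac{\lambda m}{p_1(x)}\Bigr)=1,\qquad m_{-\infty}(x)\le m\le m_\infty(x).
\end{equation}
The left-hand side is continuous and strictly increasing in $m$. At the left endpoint, one term is zero and the other is less than one. At the right endpoint, one term is one and the other is positive. There is thus a unique root $m_\alpha(x)$. It lies strictly between the endpoints and is measurable in $x$.

For $a_i<r<b_i$, the ratio
\[
  \frac{1-F_i(r)}{F_i(r)}=\frac{\int_r^{b_i}(t/r)^{\alpha-2}\,\mathrm dt}{\int_{a_i}^r(t/r)^{\alpha-2}\,\mathrm dt}
\]
increases strictly and continuously from $0$ to $\infty$ as $\alpha$ runs through $\mathbb R$. For each interior $m$, the left-hand side of \eqref{eq:m} therefore decreases from $2$ to $0$. Consequently, $m_\alpha(x)$ increases strictly and continuously from $m_{-\infty}(x)$ to $m_\infty(x)$.

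Let $(Q_0,Q_1)$ be the given solution. By \eqref{eq:regions} and dominated convergence, the equation
\begin{equation}\label{eq:alpha}
  \int_T m_\alpha=Q_0(T)
\end{equation}
has a root $\alpha\in[-\infty,\infty]$, which is unique if $\mu(T)>0$. Replace $(q_0,q_1)$ by $(m_\alpha,\lambda m_\alpha)$ on $T$. This preserves both total masses and \eqref{eq:regions}. The new pair satisfies the first sufficient condition if $\alpha$ is finite, \eqref{eq:plus} if $\alpha=\infty$, and \eqref{eq:minus} if $\alpha=-\infty$.

(a) The bands are weakly compact, so the concave continuous functional $\int\sqrt{h_0h_1}$ has a maximizer $(Q_0,Q_1)$ on them. The partial derivatives of the integrand are $\sqrt L/2$ and $1/(2\sqrt L)$, so the mass transfers in the proof of Lemma~\ref{lem:band} would increase the functional. Hence $Q_0$ and $Q_1$ satisfy the conditions of that lemma for maximization and minimization, with thresholds $\tau_0$ and $\tau_1$. In particular, the pair is fixed sample size least favorable. Both thresholds lie in $(0,\infty)$, because $0<L<\infty$ and neither $a_ip_i$ nor $b_ip_i$ integrates to one.

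If $\tau_0=\tau_1$, the pair solves \eqref{eq:form} at this threshold, and (b) applies. Otherwise, choose $\lambda$ strictly between them. If $\tau_0<\tau_1$, then $r_0=b_0$ on $\{L\ge\lambda\}$ and $r_1=b_1$ on $\{L\le\lambda\}$, which gives \eqref{eq:plus}. If $\tau_0>\tau_1$, then $r_1=a_1$ on $\{L\ge\lambda\}$ and $r_0=a_0$ on $\{L\le\lambda\}$, which gives \eqref{eq:minus}. The claim about nontriviality follows from $(a_1/b_0)l\le L\le(b_1/a_0)l$.

(c) By Proposition~\ref{prop:strict}, the common pair is of band form with coefficients $a_i'\ge a_i$ and $b_i'\le b_i$ and a corresponding region $T'$. If $T'$ is null, the first sufficient condition holds, with the primed coefficients, for every finite $\alpha$.

Otherwise, \eqref{eq:rule} shows that $q_0$ solves an equation of the type \eqref{eq:m} on $T'$. By the endpoint argument in (b), $a_i'<r_i<b_i'$ there. Since $L=\lambda$ on $T'$, both thresholds in Lemma~\ref{lem:band} for the given bands equal $\lambda$. It follows that $a_i'=a_i$ and $b_i'=b_i$. Now $m_{-\infty}<q_0<m_\infty$ on $T$, so the root of \eqref{eq:alpha} is finite.
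\end{proof}

The last theorem concerns problems with two hypotheses and $k+1$ actions, such as tests with a reject option. Their Bayes risk has the form $\int\min_d\{u_dh_0+v_dh_1\}$. Since $z\mapsto\min_d\{u_d+v_dz\}$ is concave with at most $k$ kinks, this risk is a constant plus a nonnegative combination of $k$ functionals $R_{\lambda_j}$. A \emph{mixture of $k$ scaled bands} is the set of all $\sum_{j=1}^kw_jG_j$, where the weights are fixed and each $G_j$ ranges over its own scaled band around $P$. These sets belong to concave distortions of $P$, the special capacities of \cite{Bednarski1981}.

\begin{theorem}\label{thm:k}
Let $0<\lambda_1<\dots<\lambda_k$. For every pair $(H_0,H_1)$ there is a pair $(Q_0,Q_1)$ that satisfies
\begin{equation}\label{eq:K}
  D_f(Q_i\Vert P_i)\le D_f(H_i\Vert P_i)\ \text{ for all } f \text{ and } i,\qquad R_{\lambda_j}(Q_0,Q_1)\ge R_{\lambda_j}(H_0,H_1)\ \text{ for all } j,
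\end{equation}
and is fixed sample size least favorable for two mixtures of $k$ scaled bands. For each $k\ge2$, there are nominals and a pair $(H_0,H_1)$ for which $k-1$ bands do not suffice.
\end{theorem}

For divergence balls and their unions and intersections, any least favorable pair of a problem with $k+1$ actions can hence be replaced by one that also belongs to a $k$-band model.

\begin{proof}
The pairs satisfying \eqref{eq:K} form a nonempty closed convex set. The choices $f(t)=(t-c)_+$, $c\geq1$, show that the ratios $r_i$ are uniformly integrable under $P_i$, so the set is weakly compact. Let $(Q_0,Q_1)$ minimize $\sum_iD_\varphi(Q_i\Vert P_i)$ on it, where $\varphi(t)=(\sqrt t-1)^2$. By \eqref{eq:between}, the pair admits no nonzero change that moves each $r_i$ toward a positive constant without lowering some $R_{\lambda_j}$. This fact is used twice.

First, $Z=\{q_0=q_1=0\}$ is null. Otherwise, choose $c>0$ and a non-null set $A\subset\cX\setminus Z$ on which each $r_i$ either vanishes identically or exceeds $2c$. Remove a small fraction $s$ of both densities on $A$, and spread the removed masses over $Z$ in proportion to $\min\{p_0,p_1\}$. This moves both ratios toward $c$. It changes $R_\lambda$ by
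\[
  s\min\{\lambda Q_0(A),Q_1(A)\}-s\int_A\min\{\lambda q_0,q_1\}\ge0,
\]
a contradiction. So $L=q_1/q_0$ is well defined.

Second, put $A_j=\{L<\lambda_{j+1}\}$ and $B_j=\{L>\lambda_j\}$, with $A_k=B_0=\cX$. We claim that
\begin{equation}\label{eq:order}
  \esssup_{A_j}r_0\le\essinf_{B_j}r_0,\qquad j=0,\dots,k,
\end{equation}
where the supremum over a null set is $0$ and the infimum is $\infty$. If not, there are $c,\theta>0$ and non-null sets $A\subset A_j$ and $B\subset B_j$ with $r_0>c+\theta$ on $A$ and $r_0<c-\theta$ on $B$. After shrinking $A$, $B$, and $\theta$, the inequalities that define $A_j$ and $B_j$ persist when $r_0$ is lowered on $A$ and raised on $B$ by at most $\theta$. Move a mass $s>0$ from $A$ to $B$ within these limits. For $n>j$, the integrand of $R_{\lambda_n}$ does not decrease anywhere. For $n\le j$, the integral gains $\lambda_ns$ on $B$ and loses at most $\lambda_ns$ on $A$. This contradiction proves \eqref{eq:order}.

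Let $c_0=0$ and $c_k=\infty$, and for $0<j<k$ let $c_j$ be the left-hand side of \eqref{eq:order}. This sequence is nondecreasing, and $r_0$ is the sum of the $k$ layers
\[
  \rho_j=\min\{r_0,c_j\}-\min\{r_0,c_{j-1}\}.
\]
By \eqref{eq:order}, $\rho_j$ equals its essential supremum on $\{L>\lambda_j\}$ and its essential infimum on $\{L<\lambda_j\}$. Put $w_j=\int\rho_jp_0$ and discard layers of weight zero. By Lemma~\ref{lem:band}, the density $\rho_jp_0/w_j$ maximizes all probabilities $H[L>t]$ over the smallest scaled band that contains it. Hence $Q_0$ maximizes them over the mixture of these bands. Interchanging the hypotheses gives the corresponding statement for $Q_1$.

For sharpness, let $H_0=\mathcal N(0,1)$, $H_1=\mathcal N(1,1)$, and $L=h_1/h_0$. Put
\[
  \psi_0=\sum_j\lambda_j1_{\{L>\lambda_j\}},\qquad \psi_1=\sum_j1_{\{L\le\lambda_j\}},\qquad p_i\propto\frac{h_i}{1+\psi_i}.
\]
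By the Cauchy--Schwarz inequality, $H_i$ is the unique maximizer of $E[\psi_i]$ over the smallest $\chi^2$ ball around $P_i$ that contains it. Also, $\sum_jR_{\lambda_j}(Q_0,Q_1)\le E_{Q_0}[\psi_0]+E_{Q_1}[\psi_1]$, with equality at $(H_0,H_1)$. So $(H_0,H_1)$ is the only pair that satisfies \eqref{eq:K}.

As a function of $v=P_0[L>t]\in(0,1)$, the probability $H_0[L>t]$ is piecewise linear with exactly $k$ kinks. The maximum of $H[L>t]$ over a scaled band is $\min\{bv,1-a(1-v)\}$. The maximum over a mixture of $k-1$ bands therefore has at most $k-1$ kinks, and the two functions cannot agree.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Among stable models, the hierarchy asked about in \cite{Fauss2018} collapses. Consider a nontrivial problem with closed stable sets and a least favorable pair. Theorem~\ref{thm:stable} supplies such a pair in band form, and nontriviality gives $0<a_i\le b_i<\infty$. If both distributions differ from their nominals, Theorem~\ref{thm:alpha}(b) supplies two $\alpha$-balls with the same maximal risk, the same robust likelihood ratio, and the same distributions of this ratio. If, say, $Q_1=P_1$ and $Q_0\neq P_0$, the saddle point argument in its proof works for every finite $\alpha$, with $\varepsilon_1=0$ and $\delta=F_0(r_0)$. In this sense, the $\alpha$-divergence model studied in \cite{Gul2016}, completed by its two infinite orders, is universal. The order can be computed from \eqref{eq:alpha} by bisection.

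The containment question also has an exact answer. In the setting of Proposition~\ref{prop:strict}, let $P_i$ be nonatomic. The ball is never contained in the band, because raising $h/p_i$ to $b_i+1$ on a small set and rescaling it elsewhere costs arbitrarily little divergence. On the band, $D_{f_i}$ is bounded by the value at $1$ of the chord of $f_i$ over $[a_i,b_i]$. This bound is attained precisely by the ratios with values in $\{a_i,b_i\}$, and such ratios exist. Since $D_{f_i}(Q_i\Vert P_i)=\varepsilon_i$, the band is contained in the ball if and only if $r_i$ takes only these two values. For differentiable $f_0$ and $f_1$, this means $\mu(T)=0$.

The change of model can rarely be avoided. Two disjoint balls with strictly convex $f_i$ and positive radii have a fixed sample size least favorable pair if and only if $l$ takes only two values. Indeed, Proposition~\ref{prop:strict} applies to such a pair at $\lambda=1$, and then at every $\lambda$ strictly between the essential bounds of $L$. For all these $\lambda$, the nonconstant ratio $r_0$ is maximal on $\{L>\lambda\}$ and minimal on $\{L<\lambda\}$. Hence $L$ takes two values, both $r_i$ are constant on its level sets, and $l=Lr_0/r_1$ takes two values. Conversely, let $l$ be constant on $A$ and on its complement. The nominals then have the same conditional distributions on these sets. By Jensen's inequality, any feasible $H$ remains feasible when it is given these conditionals. The feasible values of $H(A)$ thus form two disjoint compact intervals, whose facing endpoints give the pair. This extends the nonexistence results for Kullback--Leibler balls (see \cite{Gul2017,Gul2026}) and for Hellinger balls (due to Birg\'e, see \cite{Rieder2014}).

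Finally, the theorem in \cite{Fauss2018} is phrased for a triplet that includes $\delta^*$, whereas equivalence is defined here for pairs. The distinction matters. For differentiable $f_i$, both densities lie strictly inside their bands on $T$, so mass can be moved freely within $T$. The rule \eqref{eq:rule} is therefore minimax for the bands at $\lambda$ if and only if it is constant on $T$. On this set, $l=\lambda r_0/r_1$ is a strictly increasing function of $\delta^*$, so the condition holds exactly when $l$ is constant on $T$. It fails for Gaussian nominals, where $T$ is a nonempty open set. What carries over to the bands is the pair and its likelihood ratio, and ties have to be broken with a constant probability. As in \cite{Fauss2018}, the guarantee for repeated observations then refers to the bands and not to the original sets.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
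\section{Examples}
\label{sec:example}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\cX=\{1,2,3\}$, $p_0=(\frac12,\frac25,\frac1{10})$, and $p_1=(\frac1{10},\frac25,\frac12)$. Consider the bands with $a_0=a_1=a\in(\frac25,1)$ and $b_0=b_1=2$, and let $\lambda=1$. For $a<\frac89$, the solution of \eqref{eq:form} has $T=\{2\}$ and $r_0=(a,\,2-\frac54a,\,2)$, and $r_1$ is its mirror image. Equation \eqref{eq:alpha} becomes
\[
  2-\tfrac54a=\Bigl(\frac{a^{\alpha-1}+2^{\alpha-1}}{2}\Bigr)^{1/(\alpha-1)},
\]
with the geometric mean on the right for $\alpha=1$. The bands are equivalent to $\chi^2$ balls for $a=\frac47$ and to Kullback--Leibler balls for $a=(56-16\sqrt6)/25\approx0.672$.

For $a\ge\frac89$, Lemma~\ref{lem:band} shows that $r_0=(a,a,10-9a)$ and its mirror image give a fixed sample size least favorable pair. It is the only one, since any such pair must form saddle points with the rules $1_{\{3\}}$ and $1_{\{2,3\}}$ at suitable thresholds. It satisfies \eqref{eq:minus}, so the order $-\infty$ applies. Both ratios are minimal at the point $2$, which is incompatible with \eqref{eq:rule}. No nontrivial problem with differentiable, strictly convex $f_i$ is therefore equivalent to these bands, and infinite orders cannot be omitted from Theorem~\ref{thm:alpha}.

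The second example shows that the equivalence is specific to two hypotheses. Let $\cX$ consist of the seven nonempty subsets $S$ of $\{1,2,3\}$. For three equally likely hypotheses, define
\[
  q_i(S)=\frac{1+1_{\{i\in S\}}}{11},\qquad \delta_i(S)=\frac{1_{\{i\in S\}}}{|S|},\qquad p_i\propto\frac{q_i}{2-\delta_i}.
\]
The rule that chooses hypothesis $i$ with probability $\delta_i$ minimizes the error probability under $(Q_1,Q_2,Q_3)$. By the Cauchy--Schwarz inequality, $Q_i$ is the unique maximizer of $E[1-\delta_i]$ over the smallest $\chi^2$ ball around $P_i$ that contains it. Hence $(Q_1,Q_2,Q_3)$ is the unique least favorable triple for these balls.

The ratio $q_i/p_i$ is proportional to $1$ at $\{i\}$, to $\frac32$ at the two pairs containing $i$, to $\frac53$ at $\{1,2,3\}$, and to $2$ elsewhere. For small $s>0$, every scaled band that contains $Q_i$ thus allows $q_i$ to be lowered by $s$ at the two pairs and raised by $2s$ at $\{1,2,3\}$. Doing so for all $i$ changes $\sum_S\max_iq_i(S)$ by $-3s+2s$, and so increases the minimum error probability by $s/3$. The triple is consequently not least favorable for any three scaled bands, even for a single sample.

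\end{document}
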